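# The Minimax Variance of Unbiased Gradients in Variational Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Rejection Sampling (VRS) refines a parametric proposal with a logistic accept-reject step. Jankowiak and Phan (2024) gave it a reparameterized gradient estimator, RVRS, and observed a variance reduction that grows with the latent dimension $D$. We determine how far this reduction can go for the location gradient of a Gaussian proposal. We consider well-conditioned log-concave posteriors, acceptance rates bounded away from $0$ and $1$, and unbiased estimators that evaluate the target at independent proposals. For large $D$ and an expected number of proposals $n$ between a constant and $D^2$, the minimax total variance is of order $D^2/n$ with function values, $D^{3/2}/n$ with first derivatives, and $D/n$ with second derivatives. VRS and RVRS attain the first two rates. In this setting, therefore, no use of rejected proposals or of control variates fitted to the sample improves the worst-case variance of RVRS by more than a constant factor. We attain the third rate with a new unbiased estimator that uses two Hessian-vector products per accepted sample.

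## 1 Introduction

A flexible variational family is useful only if its parameters can be learned, and in black-box inference this depends on the variance of stochastic gradients. VRS (Grover et al., 2018) obtains a flexible family by filtering proposals through an acceptance test built from the target density, but its original estimator uses score functions. Jankowiak and Phan (2024) showed that the same objective has a pathwise gradient. In a logistic regression experiment this reduced the variance by a factor of about 15 at $D=62$, and the factor increased with $D$.

There are good reasons to expect further gains. RVRS discards every rejected proposal. It is also only one of many unbiased estimators: one can mix score function and pathwise terms, fit control variates, or debias a smoothed estimator with a random number of samples.

We show that none of these changes can improve the worst-case rate, as long as the estimator sees only values and gradients at independent proposals. The obstacle is the acceptance test. In high dimensions the log importance ratio can fluctuate on the scale $\sqrt D$, while the test switches from rejection to acceptance over an interval of length about one. A fraction $D^{-1/2}$ of the samples then carries a term that is $\sqrt D$ times larger than usual. Second derivatives make it possible to spread this term over all accepted samples.

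For the class of targets and estimators defined in Sec. 2, our contributions are:

1. We prove a variance lower bound of order $D^{3/2}/n$ for all unbiased first-order estimators, including nonlinear and sequential ones, and show that RVRS attains it.
2. We construct an unbiased second-order estimator with variance $O(D/n)$.
3. We prove matching lower bounds at orders zero and two. Each of the first two derivatives is thus worth a factor of order $\sqrt D$.

## 2 Problem setting

Fix the data and let $p(z)$ denote the unnormalized posterior density on $\mathbb R^D$. The proposal $q$ is Gaussian. We use whitened coordinates, so that $q=\mathcal N(0,I)$ at the current parameter value. Given a threshold $T$, put

$$
\ell(z)=\log p(z)-\log q(z)+T,\qquad g=\nabla\ell,\qquad H=\nabla^2\ell .
$$

A proposal is accepted with probability $a=\sigma(\ell)$, where $\sigma$ is the logistic function. The acceptance rate is $Z=\mathbb E_q[a]$.

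**Targets.** Fix $0<\beta<1$ and $0<\alpha_1<\alpha_2<1$. Let $\mathcal C_D$ be the set of smooth $\ell$ with

$$
\sup_z\|H(z)\|_{\rm op}\le\beta,\qquad |g(0)|\le\sqrt D,\qquad \alpha_1\le Z\le\alpha_2 .
$$

These posteriors are strongly log-concave, with condition number at most $(1+\beta)/(1-\beta)$. Throughout, $c$ and $C$ denote positive constants that depend only on $\beta,\alpha_1,\alpha_2$.

**Estimators.** An *estimator of order $k$* draws independent proposals $z_1,z_2,\ldots\sim q$. At each proposal, accepted or not, it observes $z_i$ and all derivatives of $\ell$ of order at most $k$. At a stopping time $N$ it returns a vector $\hat G$. The stopping rule and the output are arbitrary measurable functions of the observations and of independent random numbers. They may depend on $\mathcal C_D$, but the estimator has no other information about $\ell$.

The quantity to be estimated is $G(\ell)$, the gradient of the VRS objective with respect to the mean of $q$ at fixed $T$. We measure error by $\mathbb E|\hat G-G|^2$, which for an unbiased estimator is the total variance.

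## 3 Background

### 3.1 Variational Rejection Sampling

Accepted samples have density $r=qa/Z$, and each costs $1/Z$ proposals on average. The objective is

$$
{\rm ELBO}=\mathbb E_r[\log p-\log r]=\mathbb E_r[A]+\log Z-T,\qquad A=\log(1+e^{\ell}).
$$

### 3.2 Gradient estimators

Let $m=\mathbb E_r[A]$. The formulas of Grover et al. (2018) and of Jankowiak and Phan (2024, Prop. 1) read, respectively,

$$
G={\rm Cov}_r(A,az)=\frac{\mathbb E_q[Aa^2z]}{Z}-\frac{\mathbb E_q[Aa]\,\mathbb E_q[a^2z]}{Z^2}, \tag{1}
$$

$$
G=\mathbb E_r\big[\{a^2+2Aa(1-a)\}g\big]-m\,\mathbb E_r[2a(1-a)g]. \tag{2}
$$

They are related by Gaussian integration by parts. Let subscripts 1 and 2 denote evaluation at two independent samples from $r$. The two-sample VRS and RVRS estimators are

$$
\hat G^{(0)}=\tfrac12(A_1-A_2)(a_1z_1-a_2z_2),
$$

$$
\hat G^{(1)}=(A_1-A_2)\{a_1(1-a_1)g_1-a_2(1-a_2)g_2\}+\tfrac12(a_1^2g_1+a_2^2g_2).
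$$

Both are unbiased, and they have orders 0 and 1. For comparison, the reparameterized gradient of the conventional ELBO is $g(z)$ with $z\sim q$. Its second moment on $\mathcal C_D$ is $O(D)$.

## 4 Second-Order Variational Rejection Sampling

The first term of Eqn. 2 is harmless, because $A(1-a)=Ae^{-A}\le1$. In the second term, $m$ can be of order $\sqrt D$ while $a(1-a)$ is concentrated in a thin shell around $\{\ell=0\}$.

Integrating this term by parts in every direction would return us to a score function estimator. We instead integrate by parts only in the direction normal to the shell. Let $R=(1+|g|^2)^{1/2}$, let $\xi$ be an independent vector of uniform random signs, and define

$$
B=\frac{a}{R^2}\left[\left(z\cdot g-\xi^\top H\xi+\frac{2g^\top Hg}{R^2}+2(1-a)\right)g-Hg\right].
$$

Computing $B$ requires only the two Hessian-vector products $Hg$ and $H\xi$. Each costs a constant multiple of a gradient evaluation (Pearlmutter, 1994). Our estimator is

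$$
\hat G^{(2)}=\frac12\sum_{i=1}^2\{a_i^2+2A_ia_i(1-a_i)\}g_i-\frac12(A_2B_1+A_1B_2). \tag{3}
$$

**Proposition 1.** *The estimator $\hat G^{(2)}$ is unbiased on $\mathcal C_D$. For every $\ell\in\mathcal C_D$ and $k\in\{0,1,2\}$,*

$$
\mathbb E|\hat G^{(k)}|^2\le C\,D^{2-k/2}.
$$

See Sec. A for the proof. Eqn. 3 changes neither the objective nor the sampler, and it takes derivatives only at accepted samples.

### 4.1 Scale parameters

For the log-scales of a mean-field proposal, replace $g_i$ in Eqn. 3 by $z_i\odot g_i$, and replace $B_i$ by $z_i\odot B_i-a_i\,g_i\odot g_i/R_i^2$. Here $\odot$ is the coordinatewise product. The resulting estimator is unbiased and uses the same Hessian-vector products. Its second moment on $\mathcal C_D$ is $O(D\log D)$; see Sec. A.4.

## 5 Minimax analysis

Our main result shows that none of the three exponents can be lowered. It allows a polynomially small bias.

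**Proposition 2.** *There is an absolute constant $b_0$ with the following property. Let $D$ be sufficiently large in terms of $\beta,\alpha_1,\alpha_2$, let $k\in\{0,1,2\}$, and let $1\le n\le D^2$. Suppose that an estimator of order $k$ satisfies*

$$
\mathbb E N\le n\quad\text{and}\quad|\mathbb E\hat G-G(\ell)|\le D^{-b_0}\qquad\text{for all }\ell\in\mathcal C_D .
$$

*Then*

$$
\sup_{\ell\in\mathcal C_D}\mathbb E|\hat G-G(\ell)|^2\ge c\,\frac{D^{2-k/2}}{n}.
$$

See Sec. B for the proof. An average of $\lfloor n\alpha_1/2\rfloor$ independent copies of $\hat G^{(k)}$ uses at most $n$ proposals in expectation. For large $D$ and $2/\alpha_1\le n\le D^2$, Props. 1 and 2 therefore give the following rates.

| Information at each proposal | Minimax variance of unbiased estimators | Attained by |
|---|---|---|
| $\ell$ | $\Theta(D^2/n)$ | VRS |
| $\ell,\nabla\ell$ | $\Theta(D^{3/2}/n)$ | RVRS |
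| $\ell,\nabla\ell,\nabla^2\ell$ | $\Theta(D/n)$ | Eqn. 3 |

In particular, an unbiased first-order estimator needs $\Omega(\sqrt D)$ proposals to guarantee the $O(D)$ variance that one sample provides for the conventional ELBO.

The difficult case is $k=1$. We start from a random target whose values and gradients at different proposals are nearly independent, and we move its level sets near $\{\ell=0\}$. This changes $G$ while affecting only a fraction $D^{-1/2}$ of the proposals. However, it also rescales their gradients, and a rescaling of a $D$-dimensional vector is easy to detect.

We hide the rescaling by adding a small, rapidly oscillating random field. Its amplitude is chosen to supply more gradient variance exactly where the rescaling removes it. This lowers the Fisher information per proposal from order $D^{1/2}$ to order $D^{-1/2}$, and the target stays in $\mathcal C_D$.

## 6 Related Work

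The closest work is that of Grover et al. (2018) and Jankowiak and Phan (2024), who introduced $\hat G^{(0)}$ and $\hat G^{(1)}$. The latter compare the two variances empirically. Other work studies the best acceptance rule for a given budget (Verine et al., 2024) and implicit proposals (Xu et al., 2026). We know of no earlier variance rates or minimax bounds for VRS gradients.

For the conventional ELBO, Xu et al. (2019) compare particular estimators, and Domke (2019) proves unimprovable bounds for the reparameterized estimator. Parmas and Sugiyama (2021) characterize the unbiased single-sample estimators that are linear in the integrand and its gradient. Prop. 2 places no such restriction on the form of the estimator. Suh et al. (2022) discuss the large variance of pathwise gradients near sharp transitions.

Removing a boundary term by integration by parts is a known technique. It underlies Malliavin weights (Fournié et al., 1999), the generalized likelihood ratio method (Peng et al., 2018) and warped-area sampling (Bangaru et al., 2020). Lee et al. (2018) treat boundary terms in variational inference. Eqn. 3 combines this technique with the trace estimator of Hutchinson (1989). What is new there is its form for VRS and its optimal variance.

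The lower bound uses Assouad's hypercube method (see Tsybakov, 2009), a Hellinger inequality of the type studied by Derumigny and Schmidt-Hieber (2023), and the random fields of spherical spin glass theory (see Auffinger et al., 2013).

## 7 A Gaussian example

The three estimators already separate on a Gaussian target. Take the posterior $\mathcal N(\mathbf 1,I)$ and acceptance rate $1/2$, so that $\ell(z)=\sum_jz_j$. In Sec. C we show that, as $D\to\infty$, the total variances satisfy

$$
{\rm Var}\,\hat G^{(0)}\sim\Big(1-\frac2\pi\Big)D^2,\qquad
{\rm Var}\,\hat G^{(1)}\sim\frac{D^{3/2}}{3\sqrt{2\pi}},\qquad
{\rm Var}\,\hat G^{(2)}\sim\Big(1-\frac4{\pi^2}\Big)D. \tag{4}
$$

To leading order, RVRS improves on VRS by a factor of about $2.7\sqrt D$. At $D=62$ this is roughly 22, comparable to the factor of 15 that Jankowiak and Phan measured on a different model. The leading terms for RVRS and for Eqn. 3 cross near $D=20$.

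## 8 Discussion

RVRS is rate-optimal for the information it uses, and two Hessian-vector products gain a further factor of order $\sqrt D$.

Prop. 2 also indicates where other improvements must come from. It does not cover estimators with appreciable bias or with information saved from earlier iterations. Nor does it cover correlated evaluation points, which can approximate Hessian-vector products by finite differences. Its constants are far from practical, and we have not tested Eqn. 3 in training. We leave open the sharp dependence on the acceptance rate and the full trade-off between bias and variance.

## References

- Auffinger, A., Ben Arous, G., and Černý, J. (2013). Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*
- Bangaru, S., Li, T.-M., and Durand, F. (2020). Unbiased warped-area sampling for differentiable rendering. *ACM Trans. Graphics.*
- Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.*
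- Domke, J. (2019). Provable gradient variance guarantees for black-box variational inference. *NeurIPS.*
- Fournié, E., Lasry, J.-M., Lebuchoux, J., Lions, P.-L., and Touzi, N. (1999). Applications of Malliavin calculus to Monte Carlo methods in finance. *Finance Stoch.*
- Grover, A., Gummadi, R., Lázaro-Gredilla, M., Schuurmans, D., and Ermon, S. (2018). Variational rejection sampling. *AISTATS.*
- Hutchinson, M. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*
- Jankowiak, M. and Phan, D. (2024). Reparameterized variational rejection sampling. *AISTATS.* arXiv:2309.14612.
- Lee, W., Yu, H., and Yang, H. (2018). Reparameterization gradient for non-differentiable models. *NeurIPS.*
- Parmas, P. and Sugiyama, M. (2021). A unified view of likelihood ratio and reparameterization gradients. *AISTATS.*
- Pearlmutter, B. (1994). Fast exact multiplication by the Hessian. *Neural Computation.*
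- Peng, Y., Fu, M., Hu, J.-Q., and Heidergott, B. (2018). A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Oper. Res.*
- Suh, H. J., Simchowitz, M., Zhang, K., and Tedrake, R. (2022). Do differentiable simulators give better policy gradients? *ICML.*
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Verine, A., Pydi, M., Negrevergne, B., and Chevaleyre, Y. (2024). Optimal budgeted rejection sampling for generative models. *AISTATS.*
- Xu, J., et al. (2026). Implicit variational rejection sampling. arXiv:2606.14235.
- Xu, M., Quiroz, M., Kohn, R., and Sisson, S. (2019). Variance reduction properties of the reparameterization trick. *AISTATS.*

## A Proof of Proposition 1

For a vector field $V$, write $\mathcal DV=z\cdot V-{\rm div}\,V$. We use three standard Gaussian facts, valid when the functions and their first derivatives grow at most polynomially:

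$$
\mathbb E_q[\nabla f\cdot V]=\mathbb E_q[f\,\mathcal DV],\qquad
\mathbb E_q(\mathcal DV)^2\le\mathbb E_q|V|^2+\mathbb E_q\|\nabla V\|_F^2,\qquad
{\rm Var}_qf\le\mathbb E_q|\nabla f|^2. \tag{5}
$$

Since $r\le q/\alpha_1$, it suffices to bound second moments under $q$. Note that $\|H\|_{\rm op}\le1$ and $\|H\|_F^2\le D$.

### A.1 Unbiasedness

Let $V_j=g_jg/R^2$, where $g_j$ now denotes a coordinate of $g$. Since $\nabla(a^2)=2a^2(1-a)g$,

$$
2a^2(1-a)g_j=\nabla(a^2)\cdot V_j+2a^2(1-a)g_j/R^2 .
$$

Differentiation gives

$$
\mathcal DV_j=\frac{1}{R^2}\left[\left(z\cdot g-{\rm tr}H+\frac{2g^\top Hg}{R^2}\right)g_j-(Hg)_j\right].
$$

Apply the first identity in Eqn. 5, divide by $Z$, and use $\mathbb E_\xi[\xi^\top H\xi]={\rm tr}H$. This gives $\mathbb E_r[2a(1-a)g]=\mathbb E_r[B]$. The two samples are independent, so Eqn. 2 yields $\mathbb E\hat G^{(2)}=G$.

### A.2 Moment estimates

Let $\gamma^2=\mathbb E_qR^2$. We claim that

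$$
\gamma^2\le5D,\qquad\mathbb E_qA^2\le C\gamma^2,\qquad\mathbb E_qR^{-2}\le16/\gamma^2. \tag{6}
$$

The first bound follows from $|g(z)|\le\sqrt D+|z|$.

For the second, put $t=\log(2/(1-\alpha_2))$. Then

$$
1-\alpha_2\le\mathbb E_q[1-a]\le\mathbb P_q(\ell\le t)+e^{-t},
$$

so $\mathbb P_q(\ell\le t)\ge(1-\alpha_2)/2$. Since ${\rm Var}_q\ell\le\gamma^2$, Chebyshev's inequality gives $\mathbb E_q\ell\le C\gamma$. The bound follows from $0\le A\le\log2+\ell_+$.

For the third, $R\ge1$ is 1-Lipschitz, so ${\rm Var}_qR\le1$ and $\gamma^2\le2(\mathbb E_qR)^2$. Also

$$
\mathbb E_qR^{-2}\le\frac4{(\mathbb E_qR)^2}+\mathbb P_q\big(R<\tfrac12\mathbb E_qR\big)\le\frac8{(\mathbb E_qR)^2}.
$$

### A.3 The three bounds

**Order zero.** Integration by parts gives

$$
\mathbb E_q[z_j^2A^2]=\mathbb E_q[A^2+2z_jA\,\partial_jA]\le\mathbb E_q\big[A^2+\tfrac12z_j^2A^2+2(\partial_jA)^2\big].
$$

Since $\nabla A=ag$, summing over $j$ yields $\mathbb E_q[|z|^2A^2]\le2D\,\mathbb E_qA^2+4\gamma^2\le CD^2$. The terms of $\hat G^{(0)}$ that involve both samples contribute at most $C\,\mathbb E_qA^2\,\mathbb E_q|z|^2\le CD^2$.

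**Order one.** Because $A(1-a)\le1$, each term of $\hat G^{(1)}$ that involves a single sample has second moment $O(\gamma^2)$. For the two cross terms, Eqn. 5 gives

$$
\mathbb E_q[a^2(1-a)^2|g|^2]\le\mathbb E_q[\nabla a\cdot g]=\mathbb E_q[a\,\mathcal Dg]\le(\gamma^2+D)^{1/2}.
$$

Multiplying by $\mathbb E_qA^2\le CD$ proves the bound.

**Order two.** We have $\mathcal Dg/R=\mathcal D(g/R)-g^\top Hg/R^3$, so

$$
|B|\le|\mathcal D(g/R)|+\frac{|\xi^\top H\xi-{\rm tr}H|}{R}+6 .
$$

The matrix $\nabla(g/R)=(I-gg^\top/R^2)H/R$ has squared Frobenius norm at most $D/R^2$. Moreover ${\rm Var}_\xi(\xi^\top H\xi)\le2D$. Eqns. 5 and 6 now give $\mathbb E_q|B|^2\le C(1+D/\gamma^2)$. Hence

$$
\mathbb E|\hat G^{(2)}|^2\le C\gamma^2+C\gamma^2(1+D/\gamma^2)\le CD.\qquad\square
$$

### A.4 Scale parameters

The log-scale gradient is Eqn. 2 with $z\odot g$ in place of $g$. Repeat Sec. A.1 with the field $z_jV_j$, for which $\mathcal D(z_jV_j)=z_j\mathcal DV_j-g_j^2/R^2$. This proves unbiasedness.

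The added vector $a\,g\odot g/R^2$ has norm at most one. On the event $\max_jz_j^2\le C\log D$, multiplication by $z$ increases squared norms by a factor of at most $C\log D$. The complementary event has $q$-probability at most $2D^{1-C/2}$. All fourth moments involved are polynomial in $D$, so for large $C$ its contribution is $O(1)$ by Cauchy-Schwarz.

## B Proof of Proposition 2

### B.1 Conventions and construction

Put

$$
\delta=D^{-K},\qquad J=300K,\qquad M=\delta^{-12},\qquad b_0=6K,
$$

where $K$ is a positive integer. We write $O^*(X)$ for a quantity bounded by $CD^{C_0}X$. The exponent $C_0$ is numerical and does not depend on $K$, $J$ or the class parameters. The factor $C$ may depend on all of them.

Only finitely many such estimates occur. We can therefore fix an absolute $K$ for which every $O^*(\delta)$ below is $o(D^{-2})$, and then take $D$ large. All estimates are uniform in the sign vector $v$ introduced next.

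**Random fields.** For $z\ne0$, write $\omega=z/|z|$ and $x=\sqrt D\,\omega$. Derivatives in $x$ are taken on the sphere of radius $\sqrt D$, which has dimension $d=D-1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and choose $\tau$ with $\Phi(\tau)=(\alpha_1+\alpha_2)/2$. Put $s=\lambda\sqrt D$, where the constant $\lambda>0$ is fixed in Lemma 1.

Let $W,\tilde W\in(\mathbb R^D)^{\otimes J}$ have independent standard normal entries, and define

$$
f(x)=s\big(\tau+\langle W,\omega^{\otimes J}\rangle\big),\qquad\tilde f(x)=s\langle\tilde W,\omega^{\otimes J}\rangle .
$$

Each field has covariance $s^2(\omega\cdot\omega')^J$. Differentiating this covariance shows that, at a fixed $x$, the variables $f,\tilde f,\nabla f,\nabla\tilde f$ are independent. The gradients have law $\mathcal N(0,\nu I_d)$ with $\nu=\lambda^2J$. Let $\rho$ denote the density of $f(x)\sim\mathcal N(\tau s,s^2)$.

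**Perturbation.** For $v\in\{-1,1\}^D$, define

$$
u(y,\theta,x)=\delta^4\psi(y)\,v\cdot x+\delta^3b(y,x)\sin(\theta/\delta).
$$

For $k\in\{0,2\}$, take $\psi\equiv1$ and $b\equiv0$. For $k=1$, fix a nonzero smooth $\psi\ge0$ supported in $[-1,1]$ with $|\psi'|\le1$, and define $b>0$ by

$$
\tfrac12\kappa\,b(y,x)^2=2D-\psi'(y)\,v\cdot x,\qquad\kappa=\mathbb E\cos^2(\tilde f(x)/\delta)\in[\tfrac12,1]. \tag{7}
$$

Since $|v\cdot x|\le D$, the function $b$ is smooth and its derivatives of order at most two are $O^*(1)$. Consequently $u$, $u_y$ and $u_x$ are $O^*(\delta^3)$, and $u_\theta=O^*(\delta^2)$. All second derivatives of $u$ are $O^*(\delta)$.

Because $|u_y|\le1/2$, the equation

$$
F(x)-u\big(F(x),\tilde f(x),x\big)=f(x) \tag{8}
$$

has a unique solution, and this solution is smooth. It has the form $F=f+U(f,\tilde f,x)$, where $U=u+O^*(\delta^6)$. By implicit differentiation, all derivatives of $U$ of order at most two are $O^*(\delta)$.

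Finally, fix a smooth cutoff $\zeta$ with values in $[0,1]$ that vanishes on $[0,\frac14]$ and equals one on $[\frac12,\infty)$. Our random target is

$$
\ell_v(z)=\zeta(|z|/\sqrt D)\,F(x).
$$

**Lemma 1.** *If $\lambda$ is a sufficiently small constant, then with probability at least $1-2e^{-D}$ we have $\sup_z\|\nabla^2\ell_v\|_{\rm op}\le\beta$ and $\nabla\ell_v(0)=0$.*

*Proof.* Let $\|W\|$ be the supremum of $|\langle W,w_1\otimes\cdots\otimes w_J\rangle|$ over unit vectors. Restricting each $w_i$ to a $1/(2J)$-net, of size at most $(4J+1)^D$, loses at most a factor of two. A union bound therefore gives $\|W\|,\|\tilde W\|\le C_J\sqrt D$ with the stated probability.

The function $w\mapsto\zeta(|w|)(\tau+\langle W,(w/|w|)^{\otimes J}\rangle)$ has derivatives of order at most two bounded in operator norm by $C_J'(|\tau|+\|W\|)$. Substituting $w=z/\sqrt D$ bounds the Hessian of $\zeta f$ by

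$$
(s/D)\,C_J'(|\tau|+\|W\|)\le C_J''\lambda .
$$

Choose $\lambda$ so that this is at most $\beta/2$. On the same event the first two derivatives of $f$ and $\tilde f$ are $O^*(1)$, so the Hessian of $\zeta U$ is $O^*(\delta)$. Finally, $\ell_v$ vanishes near the origin. $\square$

### B.2 Reduction to independent observations

In the *real experiment*, the tensors are drawn once and the estimator observes $\ell_v$. In the *ideal experiment*, fresh tensors are drawn for every proposal and the cutoff is omitted. Ideal observations of order $k$ are independent, with a common law that we call $P_v$.

**Lemma 2.** *The first $M$ observations in the two experiments can be coupled to agree with probability $1-O^*(\delta^{60})$.*

*Proof.* Outside an event of probability at most $Me^{-cD}+M^2e^{-\sqrt D/2}$, the proposals satisfy $|z_i|>\sqrt D/2$ and $|\omega_i\cdot\omega_{i'}|\le D^{-1/4}$ for $i\ne i'$. Condition on such proposals.

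Extend $\omega_i$ to an orthonormal basis of $\mathbb R^D$. Consider the product basis tensors in which at least $J-2$ factors equal $\omega_i$. There are at most $J^2D^2$ of them, and the coordinates of $W$ and $\tilde W$ along them determine the $i$-th observation.

Tensors associated with different proposals have inner product at most $D^{-(J-4)/4}$ in absolute value. The covariance $\Sigma$ of all these coordinates therefore satisfies

$$
\|\Sigma-I\|_F\le2MJ^2D^2D^{-(J-4)/4}\le2J^2\delta^{60}.
$$

In the ideal experiment their covariance is $I$. When $\|\Sigma-I\|_F\le\frac12$, the KL divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I)$ is at most $\|\Sigma-I\|_F^2$. Pinsker's inequality completes the proof. $\square$

### B.3 The gradients are separated

**Lemma 3.** *There is a deterministic number $\Delta$, independent of $v$ and with $c\le|\Delta|\le C$, such that with probability $1-O^*(\delta^{18})$,*

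$$
\ell_v\in\mathcal C_D\qquad\text{and}\qquad G(\ell_v)=\delta^4\Delta\,v+O^*(\delta^6).
$$

*Proof.* Regard $a$ and $A$ as functions of a real variable. Each $\chi\in\{a,Aa,a^2,Aa^2\}$ has bounded first and second derivatives. For $e(z)\in\{1,z_1,\ldots,z_D\}$, let $I(\chi,e)=\mathbb E_q[\chi(\ell_v)e]$. This is a function of the tensors. Let $\bar I(\chi,e)$ be the mean of $\chi(F)e$ in the ideal experiment.

For two independent proposals $z,z'$ in the real experiment,

$$
\mathbb E(I-\bar I)^2=\mathbb E\big[\{\chi(\ell_v(z))e(z)-\bar I\}\{\chi(\ell_v(z'))e(z')-\bar I\}\big].
$$

The corresponding product has mean zero in the ideal experiment. Its second moment is $O^*(1)$ in both experiments, since $f(x)$ is Gaussian and $|F-f|\le1$. Lemma 2 and Cauchy-Schwarz give $\mathbb E(I-\bar I)^2=O^*(\delta^{30})$. By Chebyshev's inequality, all $4(D+1)$ integrals lie within $\delta^6$ of their ideal values with probability $1-O^*(\delta^{18})$.

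To compute the ideal values, expand

$$
\chi(F)=\chi(f)+\chi'(f)\,u(f,\tilde f,x)+O^*(\delta^6).
$$

The variables $f(x)$, $\tilde f(x)$ and $z$ are independent, and the sine term has mean zero. Let $y\sim\rho$ and $\iota=\mathbb E|z|/\sqrt D$. Since $\mathbb E[xz^\top]=\iota I$,

$$
\bar I(\chi,1)=\mathbb E\chi(y)+O^*(\delta^6),\qquad
\bar I(\chi,z_j)=\delta^4v_j\,\iota\,\mathbb E[\psi(y)\chi'(y)]+O^*(\delta^6).
$$

Because $\mathbb Ea(y)\to\Phi(\tau)$, the acceptance rate lies in $[\alpha_1,\alpha_2]$. With Lemma 1, this gives $\ell_v\in\mathcal C_D$. Substitution into Eqn. 1 gives the stated expansion, with

$$
\Delta=\frac{\iota}{\mathbb Ea}\Big(\mathbb E[\psi\,(Aa^2)']-m_0\,\mathbb E[\psi\,(a^2)']\Big),\qquad m_0=\frac{\mathbb E[Aa]}{\mathbb Ea}.
$$

It remains to show that $\Delta$ has a nonzero limit. Put $\eta=\varphi(\tau)/\Phi(\tau)$. As $D\to\infty$ we have $\iota\to1$ and $m_0/s\to\tau+\eta>0$. Also $s\rho(y)\to\varphi(\tau)$ pointwise and boundedly. Dominated convergence gives

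$$
\Delta\to
\begin{cases}
-\eta(\tau+\eta)\displaystyle\int\psi\,(a^2)'\,dy,&k=1,\\[2mm]
1-\eta(\tau+\eta),&k\in\{0,2\}.
\end{cases}
$$

The first limit is negative. The second is the variance of a standard normal variable conditioned to exceed $-\tau$, so it is positive. $\square$

### B.4 The observations are hard to distinguish

**Lemma 4.** *If $v$ and $v'$ differ only in coordinate $j$, then ${\rm KL}(P_v\|P_{v'})\le C\delta^8D^{k/2-1}$.*

*Proof.* **Order zero.** Given $z$, the observed value has law $\mathcal N(\tau s+\delta^4v\cdot x,s^2)$. The divergence is $2\delta^8\,\mathbb Ex_j^2/s^2=2\delta^8/(\lambda^2D)$.

**Order two.** Given $\omega$, define the tensor

$$
Y=e_j\otimes\omega^{\otimes(J-1)}+\tfrac{J-1}2\,\omega_j\,(I-\omega\omega^\top)\otimes\omega^{\otimes(J-2)} .
$$

For a unit vector $w$ near $\omega$, let $w^\perp$ be its component orthogonal to $\omega$. Then $w\cdot\omega=1-|w^\perp|^2/2+O(|w^\perp|^4)$, and so

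$$
\langle Y,w^{\otimes J}\rangle=w_j+O(|w^\perp|^3).
$$

Flipping $v_j$ thus has the same effect on the observation as shifting $W$ by $\pm2\delta^4Y/\lambda$. By data processing, the divergence is at most $2\delta^8\lambda^{-2}\,\mathbb E\|Y\|_F^2$. This suffices, because

$$
\mathbb E\|Y\|_F^2=1+\tfrac14(J-1)^2(D-1)\,\mathbb E\omega_j^2\le J^2 .
$$

**Order one.** The observation is determined by $(|z|,x,y,h)$, where $y=F(x)$ and $h=\nabla F(x)$. The radius is independent of the other variables and carries no information about $v$. Let $P_0$ be the law under which $x$ is uniform and, given $x$, the variables $y\sim\rho$ and $h\sim\mathcal N(0,\nu I_d)$ are independent.

Condition on $x$ and $\theta=\tilde f(x)$. By Eqn. 8, $y$ has density $\rho(y-u)(1-u_y)$. Differentiating Eqn. 8 gives

$$
(1-u_y)h-u_x=\nabla f+u_\theta\nabla\tilde f .
$$

Given $y$ as well, the right side has law $\mathcal N(0,\nu(1+u_\theta^2)I_d)$. Hence $L_v:=dP_v/dP_0=\mathbb E_\theta e^\Lambda$, where $\theta\sim\mathcal N(0,s^2)$ and

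$$
\Lambda=\log\frac{\rho(y-u)}{\rho(y)}+(d+1)\log(1-u_y)-\frac d2\log(1+u_\theta^2)+\frac{|h|^2}{2\nu}-\frac{|(1-u_y)h-u_x|^2}{2\nu(1+u_\theta^2)} .
$$

Put $Q=1+|y|+|h|^2$. The quantities $u,u_y,u_x,u_\theta^2$ are all $O^*(\delta^3)$. Expanding in them gives

$$
\Lambda=-u\frac{\rho'}{\rho}-u_y+\frac{u_x\cdot h}{\nu}+\Big(u_y+\frac{u_\theta^2}2\Big)\Big(\frac{|h|^2}\nu-d\Big)+O^*(\delta^6Q). \tag{9}
$$

In particular $|\Lambda|\le\delta^2Q$. It follows that $1/L_v\le e^{\delta^2Q}$ and $e^\Lambda=1+\Lambda+O^*(\delta^6Q^2e^{\delta^2Q})$.

Now average over $\theta$. The sine terms vanish, and Eqn. 7 gives

$$
\mathbb E_\theta\Big[u_y+\frac{u_\theta^2}2\Big]=\delta^4\Big(\psi'\,v\cdot x+\frac{\kappa b^2}2\Big)=2D\delta^4 .
$$

This does not depend on $v$. The term containing $|h|^2$ in Eqn. 9 therefore cancels in the difference $L_v-L_{v'}$, leaving

$$
L_v-L_{v'}=\pm2\delta^4S_j+O^*(\delta^6Q^2e^{\delta^2Q}),\qquad
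S_j=\frac{\psi(y)h_j}\nu-\Big(\psi'+\psi\frac{\rho'}\rho\Big)(y)\,x_j .
$$

Here $h_j$ is the $j$-th coordinate of the tangent vector $h$ in $\mathbb R^D$.

The function $S_j$ vanishes unless $|y|\le1$, an event of $P_0$-probability at most $C/\sqrt D$. On this interval $\rho'/\rho$ is bounded. Also $\mathbb E_0x_j^2=1$ and $\mathbb E_0h_j^2\le\nu$, and $y$ is independent of $(x,h)$. Hence $\mathbb E_0S_j^2\le C/\sqrt D$.

For each fixed $i$, Gaussian tails give $\mathbb E_0[Q^ie^{3\delta^2Q}]=O^*(1)$. Bounding the KL divergence by the $\chi^2$ divergence, we obtain

$$
{\rm KL}(P_v\|P_{v'})\le\mathbb E_0\frac{(L_v-L_{v'})^2}{L_{v'}}\le C\delta^8\,\mathbb E_0S_j^2+O^*(\delta^{10})\le\frac{C\delta^8}{\sqrt D}.\qquad\square
$$

### B.5 Conclusion

Let $\mathcal V=\sup_{\ell\in\mathcal C_D}\mathbb E|\hat G-G|^2$. We may assume $\mathcal V\le D^2$, since otherwise there is nothing to prove. Define

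$$
X=\hat G\,\mathbf 1\{N\le M,\ |\hat G|\le\delta^{-6}\}.
$$

Fix tensors in the event of Lemma 3. Then $\mathbb E|\hat G|^2\le2\mathcal V+O^*(\delta^8)$. By the Cauchy-Schwarz and Markov inequalities,

$$
\mathbb E|\hat G-X|\le\big(\mathbb E|\hat G|^2\,n/M\big)^{1/2}+\delta^6\,\mathbb E|\hat G|^2=O^*(\delta^6).
$$

The bias of $\hat G$ is at most $\delta^6$ by assumption.

Both $X$ and $N\wedge M$ are determined by the first $M$ observations and the estimator's random numbers. Moreover $|X|^2$ and $N\wedge M$ are at most $\delta^{-12}$. The exceptional events in Lemmas 2 and 3 therefore change the means of $X$, $|X|^2$ and $N\wedge M$ by $O^*(\delta^6)$. Writing $\mathbb E_v$ for expectation in the ideal experiment, we conclude that

$$
\mathbb E_vX=\delta^4\Delta v+O^*(\delta^6),\qquad\mathbb E_v|X|^2\le2\mathcal V+O^*(\delta^6),\qquad\mathbb E_v[N\wedge M]\le2n. \tag{10}
$$

Let $\Pi_v$ be the joint law of the random numbers and the ideal observations up to time $N\wedge M$. Suppose $v$ and $v'$ differ only in coordinate $j$. The chain rule for KL divergence and Lemma 4 give

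$$
{\rm KL}(\Pi_v\|\Pi_{v'})=\mathbb E_v[N\wedge M]\;{\rm KL}(P_v\|P_{v'})\le Cn\delta^8D^{k/2-1}.
$$

Let $\pi$ and $\pi'$ be densities of these two laws. Factor $\pi-\pi'=(\sqrt\pi+\sqrt{\pi'})(\sqrt\pi-\sqrt{\pi'})$, apply Cauchy-Schwarz, and use $\int(\sqrt\pi-\sqrt{\pi'})^2\le{\rm KL}(\Pi_v\|\Pi_{v'})$. The result is

$$
(\mathbb E_vX_j-\mathbb E_{v'}X_j)^2\le2\big(\mathbb E_vX_j^2+\mathbb E_{v'}X_j^2\big)\,{\rm KL}(\Pi_v\|\Pi_{v'}).
$$

By Eqn. 10 the left side is at least $c\delta^8$. Thus

$$
\mathbb E_vX_j^2+\mathbb E_{v'}X_j^2\ge c\,D^{1-k/2}/n .
$$

Average over $v$ and sum over $j$. Eqn. 10 then yields

$$
2\mathcal V+O^*(\delta^6)\ge c\,D^{2-k/2}/n .
$$

Since $n\le D^2$, the right side is at least $c/D$, so the error term can be absorbed. This proves Prop. 2. $\square$

## C Details of the Gaussian example

Here $g=\mathbf 1$ and $H=0$. Write $\ell=\sqrt D\,t$. Under $r$, the component of $z$ orthogonal to $\mathbf 1$ is standard normal and independent of $t$. The density of $t$ is $2\varphi(t)\sigma(\sqrt D\,t)$. It is dominated by $2\varphi$ and converges to the half-normal density. For $t>0$ we have $a\to1$, $A/\sqrt D\to t$ and $A(1-a)\to0$. The limits below follow by dominated convergence.

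**Second-order estimator.** The vector $\hat G^{(2)}$ is a scalar multiple of $\mathbf 1$. The scalar is bounded by $C(1+|t_1|)(1+|t_2|)$ and tends to $1-t_1t_2$ for positive $t_1,t_2$. For independent half-normal variables this limit has variance $1-4/\pi^2$. The same bound gives $|G|^2=O(D)$, so for the other two estimators it suffices to compute second moments.

**VRS.** The component of $\hat G^{(0)}$ along $\mathbf 1$ has second moment $O(D)$. The orthogonal component has second moment

$$
\tfrac14(D-1)\,\mathbb E\big[(A_1-A_2)^2(a_1^2+a_2^2)\big]\sim(1-2/\pi)D^2 .
$$

**RVRS.** Up to a bounded multiple of $\mathbf 1$, the estimator $\hat G^{(1)}$ equals $-\{A_2a_1(1-a_1)+A_1a_2(1-a_2)\}\mathbf 1$. The product of the two terms in braces is bounded. Furthermore $\mathbb E_rA^2\sim D$, and

$$
\mathbb E_r[a^2(1-a)^2]\sim\frac2{\sqrt{2\pi D}}\int_0^1a^2(1-a)\,da=\frac1{6\sqrt{2\pi D}} .
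$$

The second moment is therefore asymptotic to $2D^2/(6\sqrt{2\pi D})=D^{3/2}/(3\sqrt{2\pi})$. This proves Eqn. 4.
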